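# DECOMPOSITION OF MONOTONE INCLUSIONS WITH A NONSMOOTH BLOCK: THE ORACLE COSTS ADD RATHER THAN MULTIPLY

Claude

*Autonomous unpublished manuscript*

We study the total cost, subproblems included, of solving the two-block monotone inclusions of Tseng and Solodov. The first component $F$ has values in $\mathbb R^n$ and is bounded, but may be discontinuous. The second component $G$ is Lipschitz-continuous, and its dimension is arbitrary. The coupling may be nonlinear and need not come from an objective or saddle function. For strongly monotone problems with condition number $\kappa$, the usual estimate for nested decomposition is $n\kappa$ evaluations, up to logarithms. We give a deterministic method that evaluates $F$ only $\tilde O(n)$ times and $G$ only $\tilde O(n+\kappa)$ times. This total is optimal up to logarithms. We also give a randomized method that keeps the optimal number $\tilde O(\kappa)$ of evaluations of $G$ and uses $\tilde O(n+\kappa\sqrt n)$ evaluations of $F$. Hence, if $\kappa\le\sqrt n$ or $\kappa\ge n$, each block costs what it would cost alone, up to logarithms. Whether this also holds for intermediate $\kappa$ is left open. Only evaluations of $F$ and $G$ are counted, and arithmetic is not.

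*Keywords:* Maximal monotone operator; Decomposition; Oracle complexity; Hybrid proximal point method; Cutting planes; Logconcave measure

## 1 INTRODUCTION

Let $X\subset\mathbb R^n$ be convex and compact, with normal cone mapping $N_X$, and let $Y$ be a Euclidean space. We are concerned with the problem
$$
\text{find } z=(x,y) \text{ such that } 0\in T(z):=\big(F(x,y)+N_X(x)\big)\times\big(G(x,y)+H(y)\big), \tag{1}
$$
where $T$ and $H$ are maximal monotone, $G$ is single-valued and $F$ may be multi-valued. Min–max problems, primal–dual systems of variational inequalities and monotone two-player games have this form.

Building on Chen and Teboulle [3] and Tseng [18], Solodov [16] proposed a hybrid proximal decomposition method (HPDM) for such problems. Its simplest version is
$$
\begin{aligned}
\hat y^k&=(I+\alpha H)^{-1}\big(y^k-\alpha G(x^k,y^k)\big),\\
x^{k+1}&=\big(I+\alpha F(\cdot,\hat y^k)+N_X\big)^{-1}x^k,\\
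y^{k+1}&=\hat y^k-\alpha\big(G(x^{k+1},\hat y^k)-G(x^k,y^k)\big).
\end{aligned} \tag{2}
$$
The stepsize depends only on the Lipschitz constant $L$ of $G$. The price is the second line, which is a nonsmooth subproblem. A main purpose of [16] was to let this subproblem be solved approximately, for instance by a bundle method. For the Chen–Teboulle problem it is shown there that each inner loop is finite. We ask how much all the inner loops must cost together.

Suppose that $T$ is strongly monotone with modulus $\mu$, and let $\kappa=L/\mu$. Up to logarithms, (2) takes $\kappa$ iterations. A cutting-plane method solves each subproblem with $n$ evaluations of $F$, again up to logarithms [12,13]. This gives the product $n\kappa$. The reverse nesting, with cutting planes outside and $y$-subproblems inside, gives the same product for $G$.

We show that the product can be replaced by a sum. With logarithms omitted, and under the assumptions listed in Section 2, the counts are as follows.

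| | Evaluations of $F$ | Evaluations of $G$ |
|---|---|---|
| Scheme (2), cutting planes inside | $n\kappa$ | $\kappa$ |
| Cutting planes outside | $n$ | $n\kappa$ |
| Theorem 2.1(a), deterministic | $n$ | $n+\kappa$ |
| Theorem 2.1(b), randomized | $n+\kappa\sqrt n$ | $\kappa$ |
| Lower bounds, Proposition 3.1 | $n$ | $\kappa$ |

Thus the optimal total is $n+\kappa$. If $\kappa\le\sqrt n$, one can keep the $y$-steps of (2) and pay for only polylogarithmically many $x$-subproblems over the whole run. The bounds extend to merely monotone problems and to the error bound condition of [16]. We do not need Assumption (A5) of [16], which requires enlargements of $F(\cdot,y)$ to yield enlargements of $T$.

Separate counts for separate oracles have been studied for sums of convex functions, by sliding [9] and by cutting planes [5]. For smooth saddle problems see [11,15]. Nested methods for min–min and min–max problems with a low-dimensional block are analyzed by Gladin et al. [7]. The closest recent work that we know is by Fomin and Gasnikov [6], who use model-based certificates to avoid accurate inner solves in saddle-point problems. Those results concern problems with an objective or saddle function.

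In (1) there are no function values, and $T$ is not given as a sum of monotone pieces with separate oracles. The main difficulty is that a value of $F$ alone does not give a valid cut for the solution. One also needs $G$ at the same point.

Our first method uses such joint cuts. It localizes the solution by a measure that is uniform in $x$ and Gaussian in $y$. A proximal step in $y$ of cost $\tilde O(1+\kappa/n)$ then suffices for each cut. Our second method cuts with $F$ alone. It treats the missing contribution of $G$ as an extra scalar unknown, shared by nearby query points. Multipliers attached to these unknowns determine a random point at which $G$ is evaluated.

Several ingredients are borrowed:

- Cuts obtained from inexact proximal steps are due to Solodov and Svaiter [17].
- Gaussian-weighted centroids were used to control movement by Bubeck et al. [2].
- The entropy inequality in Lemma 2.3 is of the type introduced by Csiszár [4].
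- Unbiased samples in extragradient steps appear in [8].

We end this section with notation and two known facts. We write $B(z,R)$ for a closed ball, $P_C$ for the projection onto $C$, and $\mathrm{KL}$ for relative entropy.

**(P1)** Let $\pi$ have a logconcave density, and let $l$ be a nonconstant affine function with $\mathbb E_\pi l\le0$. Then $\pi\{l\ge0\}\le1-1/e<e^{-0.45}$. If $\mathbb E_\pi l=0$, then also $\pi\{l\ge0\}\ge1/e$. This is Grünbaum's inequality for logconcave measures [10].

**(P2)** Let $\pi$ have density proportional to $\exp(-\|\xi-x^0\|^2/(2s^2)-\phi(\xi,w))$, where $\phi$ is convex and may take the value $+\infty$. Then every probability measure $\pi'$ satisfies
$$
\|\mathbb E_{\pi'}\xi-\mathbb E_\pi\xi\|^2\le2s^2\,\mathrm{KL}(\pi'\|\pi).
$$
Indeed, by the inequalities of Prékopa and Brascamp–Lieb [1], $\langle e,\xi\rangle$ has variance at most $s^2\|e\|^2$ under every exponential tilt of $\pi$. Hence $\ln\mathbb E_\pi\exp\langle e,\xi-\mathbb E_\pi\xi\rangle\le s^2\|e\|^2/2$. The claim follows from $\mathbb E_{\pi'}f\le\mathrm{KL}(\pi'\|\pi)+\ln\mathbb E_\pi e^f$ by optimizing over $e$.

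## 2 THE GENERAL DECOMPOSITION SCHEMES

The first two assumptions below are always in force.

**(H1)** $X$ is convex and compact with nonempty interior, and $H$ is maximal monotone. Both are known.

**(H2)** $T$ is maximal monotone. On $X\times\operatorname{dom}H$, the mapping $F\times G$ is monotone, and $F$ has nonempty values contained in $B(0,M)$.

For $G$ we assume one of the following. The second implies the first.

**(H3)** $G(x,\cdot)$ is $L$-Lipschitz on $Y$ for each $x\in X$.

**(H4)** $G$ is $L$-Lipschitz on $X\times Y$.

An $F$-call returns an arbitrary element of $F(x,y)$, and a $G$-call returns $G(x,y)$. All other operations, including resolvents of $H$ and means of explicitly given measures, are free. The constants of the problem are known.

Until Corollary 2.1, $T$ is $\mu$-strongly monotone with $0<\mu\le L$, and $z^*=(x^*,y^*)$ is its zero. For $z=(x,y)$ with $x\in X$, $u\in F(z)$ and $h\in H(y)$, we then have
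$$
\langle u,x-x^*\rangle+\langle G(z)+h,y-y^*\rangle\ge\mu\|z-z^*\|^2. \tag{3}
$$
Both schemes perform a *halving*. Given $z^0\in X\times Y$ and $R\ge\|z^0-z^*\|$, they find a point of $X\times Y$ within $R/2$ of $z^*$. We put
$$
X_0=X\cap B(x^0,R),\qquad Y_0=B(y^0,R),\qquad \eta=\frac{\mu R^2}{1800},\qquad \rho=\min\Big\{1,\frac{\eta}{2MR}\Big\}.
$$
For $\tilde x\in X_0$ let $X(\tilde x)=\tilde x+\rho(X_0-\tilde x)$. This subset of $X_0$ has relative volume $\rho^n$, and
$$
|\langle u,\xi-\tilde x\rangle|\le\eta\quad\text{for all }\xi\in X(\tilde x),\ \|u\|\le M. \tag{4}
$$

### 2.1 Joint Cuts from Short Proximal Steps

**ALGORITHM 2.1** Let $\pi_0$ be the product of the uniform distribution on $X_0$ and the Gaussian distribution $\mathcal N(y^0,(R^2/n)I)$. Set $Q_0=X_0\times Y$ and $S_0=X_0\times Y_0$. For $t=1,2,\dots$ do the following.

`Inexact Proximal Step.` Let $z^t=(x^t,y^t)$ be the mean of $\pi_0$ conditioned on $Q_{t-1}$, and let $\lambda_t=32\ln(8t^2)/(n\mu)$. Find $\hat y^t$ and $g^t\in G(x^t,\hat y^t)+H(\hat y^t)$ such that
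$$
\|\lambda_tg^t+\hat y^t-y^t\|\le\|\hat y^t-y^t\|. \tag{5}
$$

`Stopping Test.` Let $\hat z^t=(x^t,\hat y^t)$, obtain $u^t\in F(\hat z^t)$, and put $v^t=(u^t,g^t)$. Define
$$
S_t=\{z\in S_{t-1}\mid\langle v^t,\hat z^t-z\rangle\ge\mu\|\hat z^t-z\|^2\}.
$$
If $\operatorname{diam}S_t\le R/2$, return any point of $S_t$.

`Cut.` Set $Q_t=\{z\in Q_{t-1}\mid\langle v^t,z-z^t\rangle\le0\}$.

We first bound the cost of satisfying (5).

**LEMMA 2.1** *Under* (H3), *condition* (5) *can be met with* $O(\nu\ln(2\nu))$ *$G$-calls, where* $\nu=1+\lambda_tL$.

*Proof* The mapping $A(y)=\lambda_tG(x^t,y)+y-y^t$ is $\nu$-Lipschitz, and $A+\lambda_tH$ is 1-strongly monotone. For small $\beta>0$, the operator $I+\beta(A+\lambda_tH)$ is onto by the contraction principle. So $A+\lambda_tH$ is maximal and has a zero $p^*$.

Apply Tseng's method [19] with $\beta=1/(2\nu)$ and $p_0=y^t$:
$$
q_j=(I+\beta\lambda_tH)^{-1}(p_j-\beta A(p_j)),\quad r_j=\frac{p_j-q_j}{\beta}+A(q_j)-A(p_j),\quad p_{j+1}=p_j-\beta r_j.
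$$
Then $r_j\in(A+\lambda_tH)(q_j)$ and $\|p_{j+1}-q_j\|\le\|p_j-q_j\|/2$. The identity
$$
2\langle a-b,c-d\rangle=\|a-d\|^2-\|b-d\|^2+\|b-c\|^2-\|a-c\|^2 \tag{6}
$$
gives
$$
\|p_{j+1}-p^*\|^2\le\|p_j-p^*\|^2-2\beta\|q_j-p^*\|^2-\tfrac34\|p_j-q_j\|^2\le\big(1-\tfrac34\beta\big)\|p_j-p^*\|^2.
$$
The first inequality also gives the last bound in
$$
\|q_j-p^*\|\le\|r_j\|\le3\nu\|p_j-q_j\|\le4\nu\|p_j-p^*\|.
$$
After $O(\nu\ln(2\nu))$ steps we have $\|p_j-p^*\|\le\|y^t-p^*\|/(8\nu)$. Then $\|r_j\|\le\|y^t-p^*\|/2\le\|q_j-y^t\|$, which is (5) for $\hat y^t=q_j$. ■

**PROPOSITION 2.1** *Under* (H3), *Algorithm* 2.1 *performs a halving in* $O(n+n\ln(1/\rho))$ *iterations.*

*Proof* By (3), $z^*\in S_t$ for all $t$, so the output is correct. Suppose that the test fails at iterations $1,\dots,m$. Then no $v^t$ vanishes, since $v^t=0$ would make $S_t$ a singleton. By (P1),
$$
\pi_0(Q_m)\le e^{-0.45m}. \tag{7}
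$$

For a lower bound, take $z',z''\in S_m$ with $\|z'-z''\|>R/2$, and let $\tilde z=(\tilde x,\tilde y)$ be their midpoint. Averaging the inequalities that define $S_m$ gives
$$
\langle v^t,\hat z^t-\tilde z\rangle\ge\tfrac{\mu}{4}\|z'-z''\|^2\ge\Delta:=\mu R^2/16 .
$$
Squaring (5) gives $\langle g^t,y^t-\hat y^t\rangle\ge\lambda_t\|g^t\|^2/2$. Therefore
$$
\langle v^t,\tilde z-z^t\rangle\le-\Delta-\lambda_t\|g^t\|^2/2,\qquad t\le m. \tag{8}
$$
Consider the symmetric set
$$
E=\{\zeta\in Y\mid|\langle g^t,\zeta\rangle|\le\sqrt{\Delta\lambda_t}\,\|g^t\|\text{ for all }t\le m\}.
$$
We have $\sqrt{\Delta\lambda_t}\|g^t\|\le\Delta/2+\lambda_t\|g^t\|^2/2$ and $\eta\le\Delta/2$. So (4) and (8) show that $X(\tilde x)\times(\tilde y+E)\subset Q_m$.

The vectors $g^t$ are fixed by the run. For $\zeta\sim\mathcal N(0,(R^2/n)I)$, the Gaussian tail bound gives
$$
\Pr\{\zeta\notin E\}\le\sum_t2\exp\Big(-\frac{n\Delta\lambda_t}{2R^2}\Big)=\sum_t\frac1{4t^2}<\frac12 .
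$$
Let $b=\tilde y-y^0$, so that $\|b\|\le R$. By the symmetry of $E$,
$$
\Pr\{\zeta\in b+E\}=e^{-n\|b\|^2/(2R^2)}\,\mathbb E\big[1_E(\zeta)\cosh(n\langle b,\zeta\rangle/R^2)\big]\ge\tfrac12e^{-n/2}.
$$
Hence $\pi_0(Q_m)\ge\rho^ne^{-n/2}/2$. Comparison with (7) bounds $m$. ■

The dimension of $Y$ plays no role in this argument. Neither does the dependence of $G$ on $x$.

### 2.2 Cuts with Unknown Offsets

We now assume (H4) and return to the $y$-steps of (2), with $\alpha=1/L$. Given $x^k\in X_0$ and $y^k\in Y_0$, put
$$
\hat y^k=(I+H/L)^{-1}\big(y^k-G(x^k,y^k)/L\big),\qquad
g^k(x)=G(x,\hat y^k)-G(x^k,y^k)+L(y^k-\hat y^k). \tag{9}
$$
Then $g^k(x)\in G(x,\hat y^k)+H(\hat y^k)$. For a point $a^k\in X_0$, to be chosen later, put
$$
y^{k+1}=P_{Y_0}\big(y^k-g^k(a^k)/L\big). \tag{10}
$$

**LEMMA 2.2** *We have* $\|\hat y^k-y^*\|\le5R$ *and* $\|g^k(x)\|\le15LR$ *for all* $x\in X_0$. *Moreover,*
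$$
\langle g^k(a^k),\hat y^k-y^*\rangle\le\frac L2\Big(\|y^k-y^*\|^2-\|y^{k+1}-y^*\|^2+\|a^k-x^k\|^2\Big). \tag{11}
$$

*Proof* Since $y^*=(I+H/L)^{-1}(y^*-G(z^*)/L)$ and resolvents are nonexpansive,
$$
\|\hat y^k-y^*\|\le\|y^k-y^*\|+\|(x^k,y^k)-z^*\|\le5R .
$$
Thus $\|y^k-\hat y^k\|\le7R$, and (9) gives the bound on $g^k$.

Let $p=y^k-g^k(a^k)/L$. Then $p-\hat y^k=(G(x^k,y^k)-G(a^k,\hat y^k))/L$, so
$$
\|p-\hat y^k\|^2\le\|a^k-x^k\|^2+\|\hat y^k-y^k\|^2 .
$$
Apply (6) to $(y^k,p,\hat y^k,y^*)$, and use $\|y^{k+1}-y^*\|\le\|p-y^*\|$. ■

To explain the next scheme, define
$$
\omega_k(x)=\langle g^k(x),\hat y^k-y^*\rangle-\mu\|(x,\hat y^k)-z^*\|^2 .
$$
Inequality (3) reads
$$
\langle u,x-x^*\rangle+\omega_k(x)\ge0\quad\text{for }u\in F(x,\hat y^k). \tag{12}
$$
This is a cut for $x^*$ whose offset $\omega_k(x)$ is unknown. However, Lemma 2.2 and (H4) show that on $X_0$,
$$
|\omega_k|\le104LR^2\qquad\text{and}\qquad\omega_k\text{ is }9LR\text{-Lipschitz}. \tag{13}
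$$
So all query points close to a point $a$, which we call an *anchor*, can share one unknown $w_a$ that stands for $\omega_k(a)$. We localize $x^*$ and these unknowns together.

The parameters, whose constants are not optimized, are
$$
K=\lceil7200\kappa\rceil,\qquad \delta=\frac{\eta}{9LR},\qquad W=105LR^2,\qquad \chi=\ln\frac{2W}{\eta},
$$
$$
N=\max\Big\{n\ln\frac1\rho,\ K\chi,\ \frac{8\chi R^2}{\delta^2}\Big\},\qquad s^2=\frac{R^2}{N},\qquad \Theta=\frac1{4Ls^2}.
$$
Note that $N=O(n\ln(1/\rho)+\kappa^2\ln(2\kappa))$.

The scheme maintains a finite measure $\sigma$ on points $(\xi,w)$. Here $\xi\in X_0$, and $w$ has one coordinate for each anchor created so far. Let $\mathcal A_k$ be the list of anchors created during iteration $k$. At any moment of that iteration, define
$$
V=\min\Big\{\int\exp\Big(-\sum_{a\in\mathcal A_k}\theta_aw_a\Big)d\sigma\ \Big|\ \theta\ge0,\ \sum_{a\in\mathcal A_k}\theta_a\le\Theta\Big\}. \tag{14}
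$$
Let $\theta$ be a minimizer, and let $\pi$ be the probability measure $V^{-1}e^{-\langle\theta,w\rangle}\sigma$.

**ALGORITHM 2.2** Let $\sigma$ be $\mathcal N(x^0,s^2I)$ conditioned on $X_0$, and let $y^1=y^0$. For $k=1,\dots,K$ do the following.

`Forward–Backward Step.` Start with $\mathcal A_k$ empty. Set $x^k=\mathbb E_\pi\xi$ and compute $\hat y^k$ by (9).

`Cutting Loop.` While $\sum_{a\in\mathcal A_k}\theta_a<\Theta$:

1. Set $x=\mathbb E_\pi\xi$. If $\mathcal A_k$ is empty, or $x$ is farther than $\delta$ from its last anchor, append $x$ to $\mathcal A_k$. In that case multiply $\sigma$ by the uniform distribution on $[-W,W]$ in a new coordinate.
2. Let $a$ be the last anchor. Obtain $u\in F(x,\hat y^k)$ and restrict $\sigma$ to the set $\{\langle u,x-\xi\rangle+w_a\ge0\}$.
3. Recompute $V$, $\theta$ and $\pi$ by (14).

`Iterates Update.` Freeze the weights $\theta_a$, $a\in\mathcal A_k$, and replace $\sigma$ by $e^{-\langle\theta,w\rangle}\sigma$. Draw $a^k\in\mathcal A_k$ with probabilities $\theta_a/\Theta$, and compute $y^{k+1}$ by (10).

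Finally, return $\bar z=(K\Theta)^{-1}\sum_k\sum_{a\in\mathcal A_k}\theta_a\,(a,\hat y^k)$.

All measures $\pi$ have the form required in (P1) and (P2). Initially $V=1$, and $V$ does not change between the end of one iteration and the start of the next. We show in (15) below that $V$ stays positive, so that $\pi$ is always defined.

**LEMMA 2.3** *Each pass of the Cutting Loop lowers* $\ln V$ *by at least* $0.45$. *If* $(V,\pi)$ *and* $(V',\pi')$ *occur in this order in the same iteration, then*
$$
\|\mathbb E_{\pi'}\xi-\mathbb E_\pi\xi\|^2\le2s^2\ln(V/V').
$$

*Proof* The optimality condition for (14) is
$$
\langle\tilde\theta-\theta,\mathbb E_\pi w\rangle\le0\quad\text{for all feasible }\tilde\theta .
$$
At the start of a pass $\sum\theta_a<\Theta$, so $\mathbb E_\pi w_a\le0$ for every $a\in\mathcal A_k$. A new coordinate, given weight zero, has mean zero. In either case the affine function in step 2 is nonconstant and has nonpositive mean. By (P1), the cut multiplies the integral in (14), at the old $\theta$, by at most $e^{-0.45}$. Minimizing again can only lower it.

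For the second claim, extend $\pi$ by independent uniform coordinates, and $\theta$ by zeros, to include the anchors created in between. Then $d\pi'/d\pi=(V/V')e^{\langle\theta-\theta',w\rangle}$ on the support of $\pi'$. By the optimality of $\theta'$,
$$
\mathrm{KL}(\pi'\|\pi)=\ln(V/V')+\langle\theta-\theta',\mathbb E_{\pi'}w\rangle\le\ln(V/V').
$$
Now apply (P2). ■

**PROPOSITION 2.2** *Under* (H4), *Algorithm* 2.2 *is well defined and finite. It makes* $2K$ *$G$-calls and, in expectation, at most* $32N$ *$F$-calls. Its output satisfies* $\mathbb E\|\bar z-z^*\|^2\le R^2/300$.

*Proof* For $a\in\mathcal A_k$ write $\omega(a)=\omega_k(a)$. Consider any moment of the run, and let $J$ be the number of anchors created so far. We claim that the set
$$
\mathcal B=X(x^*)\times\prod_a[\omega(a)+2\eta,\ \omega(a)+3\eta]
$$
satisfies all the cuts. Indeed, suppose that a cut was made at $x$ in iteration $k$, with anchor $a$. Then $\|x-a\|\le\delta$, so $\omega_k(x)\le\omega(a)+\eta$ by (13). For $(\xi,w)\in\mathcal B$, relations (4) and (12) give
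$$
\langle u,x-\xi\rangle+w_a\ge-\omega_k(x)-\eta+\omega(a)+2\eta\ge0 .
$$

Each interval in $\mathcal B$ lies in $[-W,W]$ and has probability $e^{-\chi}$. The initial density varies on $X_0$ by a factor of at most $e^{N/2}$. Therefore
$$
V\ge\rho^ne^{-N/2}e^{-J\chi}\exp\Big(-\sum_a\theta_a(\omega(a)+3\eta)\Big)>0, \tag{15}
$$
where the sum includes both frozen and current weights.

Put $D=-\ln V$, and let $D_k$ be the increase of $D$ during iteration $k$. Consecutive anchors of one iteration are means at distance more than $\delta$ from each other. By Lemma 2.3,
$$
J\le K+2s^2D/\delta^2,\qquad\text{so}\qquad J\chi\le N+D/4. \tag{16}
$$
Taking logarithms in (15), we obtain
$$
\tfrac34D\le\tfrac52N+3\eta K\Theta+\sum_a\theta_a\omega(a). \tag{17}
$$
By (13), the right-hand side has a deterministic upper bound. The number of $F$-calls is at most $D/0.45$, so every loop is finite.

From now on all quantities refer to the end of the run. Condition on everything that precedes the draw of $a^k$. Then $\hat y^k$ is fixed, and the expectation of $\Theta g^k(a^k)$ is $\sum_{a\in\mathcal A_k}\theta_ag^k(a)$. Lemma 2.3 also gives $\|a^k-x^k\|^2\le2s^2D_k$. Summing (11) over $k$, we get
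$$
\mathbb E\sum_k\sum_{a\in\mathcal A_k}\theta_a\langle g^k(a),\hat y^k-y^*\rangle
\le\frac{\Theta L}{2}\big(R^2+2s^2\,\mathbb ED\big)=\frac N8+\frac{\mathbb ED}{4}.
$$
Insert this into (17). The definition of $\omega$ and the convexity of the squared norm give
$$
\tfrac12\,\mathbb ED+\mu K\Theta\,\mathbb E\|\bar z-z^*\|^2\le3N+3\eta K\Theta. \tag{18}
$$

Since $\Theta=N/(4LR^2)$, it follows that
$$
\mathbb E\|\bar z-z^*\|^2\le\frac{12\kappa R^2}{K}+\frac{3\eta}{\mu}\le\frac{R^2}{300}.
$$
Also $3\eta K\Theta=NK/(2400\kappa)\le4N$. Hence (18) gives $\mathbb ED\le14N$, and the expected number of $F$-calls is at most $32N$. ■

### 2.3 Overall Complexity

Let $R_0\ge\|z^0-z^*\|$, where $z^0\in X\times Y$. Let $\varepsilon\in(0,R_0/2]$ be the required accuracy and $\gamma\in(0,1)$ the allowed failure probability. The symbol $\tilde O$ hides a fixed power of
$$
\Lambda=\ln\Big(2+\frac{n\kappa\,(M+L\operatorname{diam}X+LR_0)}{\mu\varepsilon\gamma}\Big).
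$$

**THEOREM 2.1** *Suppose that* (H1) *and* (H2) *hold, and that* $T$ *is* $\mu$-*strongly monotone with* $\kappa=L/\mu\ge1$. *Whatever the dimension of* $Y$, *a point within* $\varepsilon$ *of* $z^*$ *can be found*

(a) *under* (H3), *deterministically, with* $\tilde O(n)$ *$F$-calls and* $\tilde O(n+\kappa)$ *$G$-calls;*

(b) *under* (H4), *with probability at least* $1-\gamma$, *with* $\tilde O(n+\kappa\sqrt n)$ *$F$-calls and* $\tilde O(\kappa)$ *$G$-calls.*

*Proof* (a) Run Algorithm 2.1 $\lceil\log_2(R_0/\varepsilon)\rceil$ times. By Proposition 2.1, each run has $O(n\Lambda)$ iterations. Each iteration makes one $F$-call and, by Lemma 2.1, $\tilde O(1+\kappa/n)$ $G$-calls.

(b) We first turn Algorithm 2.2 into a reliable halving. Abort a run, returning $z^0$, if it needs more than $320N$ $F$-calls. Abort also if $V=0$, which can happen only after an earlier halving has failed. By Proposition 2.2 and Markov's inequality, a run returns a point within $R/6$ of $z^*$ with probability at least $1-0.1-0.12>3/4$.

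Make $O(\ln(2/\gamma'))$ independent runs. With probability at least $1-\gamma'$, more than half of the outputs are within $R/6$ of $z^*$. Choose an output that is within $R/3$ of more than half of the outputs. On this event such an output exists, and it is within $R/2$ of $z^*$. Since $\gamma'$ enters only through a logarithm, we may take a union bound over all the halvings below. One halving therefore costs
$$
\tilde O(n+\kappa^2)\ F\text{-calls}\quad\text{and}\quad\tilde O(\kappa)\ G\text{-calls}. \tag{19}
$$
This proves (b) for $\kappa\le\sqrt n$.

Now let $\kappa>\sqrt n$. Put $\lambda=\sqrt n/L$ and $\tau=\lambda\mu<1$. For $c\in X\times Y$, the operator $T+(\cdot-c)/\lambda$ again has the form (1). Its constants are $L+1/\lambda$ and $M+\operatorname{diam}X/\lambda$, and it is $(1/\lambda)$-strongly monotone. Its condition number is thus $1+\sqrt n$.

Let $p$ be its zero, and suppose that $\|c-z^*\|\le r$. Strong monotonicity of $T$ gives $\langle c-p,p-z^*\rangle\ge\tau\|p-z^*\|^2$. Hence $\|p-c\|\le r$ and $\|p-z^*\|\le r/(1+\tau)$. After $\lceil\log_2(4/\tau)\rceil$ halvings we have a point $c'$ with $\|c'-p\|\le\tau r/4$, and so
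$$
\|c'-z^*\|\le(1-\tau/4)\,r .
$$
By (19), this step costs $\tilde O(n)$ $F$-calls and $\tilde O(\sqrt n)$ $G$-calls. It suffices to make $\tilde O(\kappa/\sqrt n)$ such steps. ■

We next drop strong monotonicity. Condition (20) below is the one under which [16] proves linear convergence of HPDM.

**COROLLARY 2.1** *Suppose that* (H1) *and* (H2) *hold,* $T^{-1}(0)\ne\emptyset$, *and* $R_0\ge\operatorname{dist}(z^0,T^{-1}(0))$. *Under* (H3) *and* (H4), *respectively, the counts of Theorem* 2.1(a) *and* (b) *suffice for each of the following tasks. The hidden logarithms now involve the constants named below.*

(i) *With* $\kappa=1+LR_0/\varepsilon'$: *find a point within* $\varepsilon$ *of some* $p$ *satisfying* $\operatorname{dist}(0,T(p))\le\varepsilon'$.

(ii) *With* $\kappa=1+4c_1L$: *find a point within* $\varepsilon$ *of* $T^{-1}(0)$, *provided that* $R_0\le4c_1c_2$ *and*
$$
\operatorname{dist}(z,T^{-1}(0))\le c_1\|v\|\quad\text{whenever }v\in T(z),\ \|v\|\le c_2. \tag{20}
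$$

*Proof* Let $\operatorname{dist}(c,T^{-1}(0))\le r$ and $p=(I+\lambda T)^{-1}c$. Then $\|p-c\|\le r$, and $T(p)$ contains a vector of norm at most $r/\lambda$. As in the preceding proof, Theorem 2.1 approximates $p$ with condition number $1+\lambda L$.

For (i), take $c=z^0$ and $\lambda=R_0/\varepsilon'$. For (ii), take $\lambda=4c_1$. If $r\le R_0$, then (20) gives $\operatorname{dist}(p,T^{-1}(0))\le r/4$. Computing $p$ to accuracy $r/4$ therefore halves $r$, and we repeat. ■

*Remark 2.1* Randomization enters Algorithm 2.2 only through the draw of $a^k$. One may instead use $\Theta^{-1}\sum_a\theta_ag^k(a)$ in (10), and then (18) holds without expectations. By (16), this deterministic version makes $O(\kappa^2)$ $G$-calls per halving, independently of $n$. If $G$ is affine in $x$, the average takes a single call, so Theorem 2.1(b) holds deterministically in that case.

*Remark 2.2* Both schemes use exact means of logconcave measures. We make no claim about their arithmetic cost or practical performance.

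## 3 SOME SPECIAL CASES

We first use uncoupled problems to show in what sense Theorem 2.1 is optimal. We then obtain stronger upper bounds when $T$ comes from a saddle function.

### 3.1 Uncoupled Problems and Lower Bounds

The following bounds are of a classical kind [13]. The second uses the random hidden chain technique, as in [20]. We include proofs because we need the bounds for randomized methods, and for each oracle separately.

**PROPOSITION 3.1** *Let* $\kappa\ge4$, $M\ge\mu R_0(1+\sqrt n)$ *and* $\varepsilon\le R_0/4$. *Suppose that a randomized method reaches accuracy* $\varepsilon$ *with probability at least* $1/2$ *on all problems covered by Theorem* 2.1(b) *with these constants. Then its worst-case numbers of calls satisfy*
$$
N_F\ge\frac{0.66\,n-1}{\log_2(2n)},\qquad N_G\ge\frac\kappa4\ln\frac{R_0}{2\varepsilon}-1 .
$$

*Proof* Take $z^0=0$, $X=B(0,R_0)$ and $H=0$.

For the first bound, let $G=\mu y$. For $b\in\{-1,1\}^n$, let $F$ be the subdifferential of
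$$
\tfrac\mu2\|x\|^2+\mu\sqrt nR_0\max_i(-b_ix_i).
$$
Then $x^*=R_0b/\sqrt n$. Let the oracle use the first maximizing index, so that each query has at most $2n$ possible replies.

Fix random coins for which the method succeeds for at least half of the vectors $b$. There are then at most $(2n)^{N_F}$ outputs. A successful output has the sign pattern of $b$ outside at most $n/16$ coordinates, so it serves at most $2^{0.34n}$ vectors $b$. Hence $(2n)^{N_F}2^{0.34n}\ge2^{n-1}$.

For the second bound, let $F=\mu x$ and $q=1-2/\kappa$. Take random orthonormal vectors $e_1,\dots,e_d\in Y$ and a small $\beta>0$. With $P$ the projection onto $B(0,R_0)$, put
$$
G(y)=\frac L2\big(y-q\,\Phi(Py)\big),\qquad
\Phi(y)=R_0\sqrt{1-q^2}\,e_1+\sum_{j<d}(\langle e_j,y\rangle-\beta)_+\,e_{j+1}.
$$
The mapping $\Phi$ is nonexpansive, so $G$ is $L$-Lipschitz and $\mu$-strongly monotone. The zero of $G$ has norm at most $R_0$. Its $j$th coordinate tends to $R_0\sqrt{1-q^2}\,q^j$ as $\beta\to0$.

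Fix the coins, and regard the output as query number $N_G+1$. Call the $t$th query $y$ *blind* if $|\langle e_j,Py\rangle|\le\beta$ for all $j\ge t$. The reply to a blind query depends only on $e_1,\dots,e_t$. So, as long as the earlier queries are blind, the $t$th query agrees with a fixed function of $e_1,\dots,e_{t-1}$. Given these vectors, each later $e_j$ is uniform on the unit sphere of their orthogonal complement. If $\dim Y$ is large enough, a union bound shows that all queries are blind with probability at least $0.9$.

Projecting the output does not increase its error. For $d$ large and $\beta$ small, a blind output has error greater than $R_0q^{N_G+1}/2$. Hence $\varepsilon\ge R_0q^{N_G+1}/2$, and it remains to use $q\ge e^{-4/\kappa}$. ■

Up to logarithms, the optimal total number of calls is therefore $n+\kappa$. The two lower bounds are attained together by Theorem 2.1(a) when $\kappa\ge n$, and by Theorem 2.1(b) when $\kappa\le\sqrt n$.

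For $\sqrt n<\kappa<n$, one of our methods attains one bound and misses the other by the factor $\min\{n/\kappa,\kappa/\sqrt n\}\le n^{1/4}$. We do not know whether any such loss is necessary.

### 3.2 Min–Max Problems

Consider
$$
\min_{x\in X}\max_{y\in Y}\ \ell(x,y):=\varphi(x,y)-\psi(y). \tag{21}
$$
Here $\varphi$ is finite and convex–concave on $\mathbb R^n\times Y$ and differentiable in $y$, while $\psi$ is a known closed proper convex function. This is (1) with $F=\partial_x\varphi$, $G=-\nabla_y\varphi$ and $H=\partial\psi$. For these problems the loss just mentioned disappears if function values are available.

**THEOREM 3.1** *Let* (H1) *and* (H2) *hold, and let* $\ell$ *be* $\mu$-*strongly convex in* $x$ *and* $\mu$-*strongly concave in* $y$, *with* $\kappa=L/\mu\ge1$. *A point within* $\varepsilon$ *of the saddle point can be found deterministically with* $\tilde O(n)$ *$F$-calls and*

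(a) $\tilde O(n+\sqrt{n\kappa})$ *$G$-calls, under* (H3);

(b) $\tilde O(\min\{\kappa,\sqrt{n\kappa}\})$ *$G$-calls, under* (H4), *if each $F$-call also returns the value of* $\varphi$.

*Proof* (a) The subproblem in Lemma 2.1 is now a strongly convex composite minimization with condition number $\nu$. An accelerated proximal gradient method [14] finds a point within $\|y^t-p^*\|/(8\nu)$ of $p^*$ with $O(\sqrt\nu\ln(2\nu))$ $G$-calls. One step of Tseng's method from that point gives (5), as in the proof of the lemma. Each iteration of Algorithm 2.1 thus costs $\tilde O(1+\sqrt{\kappa/n})$ $G$-calls.

(b) For $\kappa\ge n$, use (a). For $\kappa<n$, it suffices to perform a halving with $\tilde O(n+\kappa)$ $F$-calls and $\tilde O(\kappa)$ $G$-calls. Function values allow us to replace the unknown offsets by one trial level $c$ for $\ell^*=\ell(z^*)$.

Keep $\eta$, $\rho$ and $K$, but now take $N=1+n\ln(1/\rho)$ and $s^2=R^2/N$. Let $\pi_0$ be $\mathcal N(x^0,s^2I)$ conditioned on $X_0$. A trial starts from $Q=X_0$ and $y^1=y^0$. For $k=1,\dots,K$ it does the following.

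1. Let $x^k$ be the mean of $\pi_0$ conditioned on $Q$, and compute $\hat y^k$ by (9).
2. At the current mean $x$, obtain $\ell(x,\hat y^k)$ and $u\in F(x,\hat y^k)$. If $\ell(x,\hat y^k)\le c$, set $a^k=x$, apply (10), and go to the next $k$.
3. Otherwise intersect $Q$ with $\{\xi\mid\ell(x,\hat y^k)+\langle u,\xi-x\rangle\le c\}$. If $\pi_0(Q)<e^{-2N}$, declare failure. If not, return to step 2.

By (P1), a trial makes $O(N+K)$ $F$-calls. It makes at most $2K$ $G$-calls.

Suppose that $c\ge\ell^*+\eta$. Since $\ell(x^*,\hat y^k)\le\ell^*$, convexity and (4) show that $X(x^*)$ survives every cut. Its measure is at least $\rho^ne^{-N/2}\ge e^{-2N}$, so the trial succeeds.

The first points $x^1$ and $\hat y^1$ do not depend on $c$. The saddle inequalities and Lemma 2.2 give
$$
-2MR\le\ell^*-\ell(x^1,\hat y^1)\le75LR^2 .
$$
Bisection therefore finds, in $O(\Lambda)$ trials, a successful level $c\le\ell^*+2\eta$.

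Consider that trial. The sets $Q$ are nested, and conditioning on a subset $Q'\subset Q$ has relative entropy $\ln(\pi_0(Q)/\pi_0(Q'))$. So (P2) gives $\sum_k\|a^k-x^k\|^2\le4s^2N=4R^2$. By strong convexity and strong concavity,
$$
\ell^*+\tfrac\mu2\|a^k-x^*\|^2\le\ell(a^k,y^*)\le c+\langle g^k(a^k),\hat y^k-y^*\rangle-\tfrac\mu2\|\hat y^k-y^*\|^2 .
$$
Let $\bar z$ be the average of the points $(a^k,\hat y^k)$. Averaging over $k$ and using (11), we obtain
$$
\|\bar z-z^*\|^2\le\frac{4\eta}{\mu}+\frac{5\kappa R^2}{K}<\frac{R^2}{4}.\qquad■
$$

The second example in Proposition 3.1 is not a min–max problem of the form (21). We do not claim that the numbers of $G$-calls in Theorem 3.1 are optimal.
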